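# Bicriteria Distributed Submodular Maximization Without Shuffling

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Epasto, Mirrokni and Zadimoghaddam showed that $r$ distributed rounds suffice to find $O(rk/\epsilon^{1/r})$ items whose value, under a monotone submodular function, is within a factor $1-\epsilon$ of the best $k$ items. Their algorithm reshuffles the data at random in every round. We ask how many items are needed when the data stays on its $m$ machines in a worst-case partition. For $\mu=\min\{k,m\}>r$ and $\epsilon<1/2$, we determine the answer up to a factor polynomial in $r$, and hence up to a constant for every fixed $r$. It is $k$ times an explicit piecewise monomial in $\mu$ and $1/\epsilon$, with one piece for one round, three for two rounds, and five for three rounds. For $\epsilon=1/\mu$, the exponent of the blow-up decays like $\sqrt{2/r}$ instead of $1/r$. Repeated distributed greedy attains the bound deterministically. The matching hardness result holds for coverage functions and arbitrary randomized protocols with short messages.

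## 1 INTRODUCTION

Let $f$ be a non-negative function on the subsets of a ground set of $n$ items. Write $\Delta(X,S)=f(S\cup X)-f(S)$ for the marginal value of an item or set $X$. The function is *monotone* if marginal values are non-negative, and *submodular* if they can only decrease as $S$ grows. Let OPT be a set of at most $k$ items with maximum value. On one machine, the greedy algorithm reaches $(1-\epsilon)f(\mathrm{OPT})$ with $\lceil k\ln(1/\epsilon)\rceil$ items.

Epasto, Mirrokni and Zadimoghaddam [6] studied this goal in a distributed setting. In each round, $m$ machines send short summaries to a central machine, which extends its solution and announces it. They proved that $O(rk/\epsilon^{1/r})$ items suffice in $r$ rounds, and that $\Omega(k/\epsilon)$ are necessary in one round. Their hardness result is stated for both random and worst-case partitions, but their algorithms need a fresh random partition in every round. Such a shuffle moves the entire dataset, and it is not available when the data belongs to separate sites.

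We study the same problem without the shuffle. An adversary partitions the items into $T_1,\dots,T_m$, and machine $i$ keeps $T_i$ throughout. As in [6], the number of items in a message may depend on $k$, $m$, $r$ and $\epsilon$, but not on $n$. *How many items must be output to reach $(1-\epsilon)f(\mathrm{OPT})$ in $r$ rounds?*

| Result | Partition | Rounds | Size of output |
|---|---|---|---|
| HybridAlg [6] | reshuffled | $r$ | $O(rk/\epsilon^{1/r})$ |
| Hardness [6] | random or worst case | 1 | $\Omega(k/\epsilon)$ |
| Hardness implied by [2] | worst case, many machines | constant $r$ | $k^{1+\Omega(1/r)}$ |
| This paper | worst case | 1 | $\Theta(k\mu/\epsilon)$ |
| This paper | worst case | 2 | $\Theta\big(k\min\{\frac{\mu^{1/2}}{\epsilon},\frac{\mu^{2/3}}{\epsilon^{2/3}},\frac{\mu}{\epsilon^{1/2}}\}\big)$ |
| This paper | worst case | 3 | $\Theta\big(k\min\{\frac{\mu^{1/3}}{\epsilon},\frac{\mu^{3/8}}{\epsilon^{3/4}},\frac{\mu^{6/11}}{\epsilon^{6/11}},\frac{\mu^{2/3}}{\epsilon^{4/9}},\frac{\mu}{\epsilon^{1/3}}\}\big)$ |
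| This paper | worst case | $r$ | $\Omega(k\beta_r/r^3)$ and $O(r^2k\beta_r)$ |

Table 1: Output size for a $(1-\epsilon)$-approximation. Here $\mu=\min\{k,m\}$, and $\beta_r=\beta_r(\mu,\epsilon)$ is defined below. Our lower bounds assume $\mu>r$ and $\epsilon<1/2$.

**Our Contributions.** For $\beta\ge1$, define $G_0=1$ and

$$G_j=\min\Big\{1,\ \min_{1\le d\le j}\frac{(\mu\,G_{j-1}G_{j-2}\cdots G_{j-d})^{1/d}}{\beta}\Big\}.\tag{1}$$

Let $\beta_r(\mu,\epsilon)$ be the value of $\beta$ for which $G_r=\epsilon$. We prove that the optimal output size is $k\beta_r(\mu,\epsilon)$, up to factors polynomial in $r$ (Theorems 2.3 and 3.1).

The number $G_j$ is the relative gap to the optimum that remains after $j$ rounds with about $\beta k$ items per round. The term $d=1$ says that each round shrinks the gap by a fixed factor, which is the form of the analysis in [6]. The other terms capture progress that accumulates over $d$ consecutive rounds, even while the gap does not move. Section 4 derives two consequences.

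- *Extra rounds need not improve the dependence on $\epsilon$.* For constant $r\ge2$ and $\mu^{-1/(r(r-1))}\le\epsilon<1/2$, the optimal size is $\Theta(k\mu^{1/r}/\epsilon)$. At the other extreme, for $\epsilon\le\mu^{-r}$, it is $\Theta(k\mu/\epsilon^{1/r})$.
- *Between these extremes, rounds are quadratically less effective.* For $m\ge k$ and $\epsilon=1/k$, one, two and three rounds need $\Theta(k^3)$, $\Theta(k^{7/3})$ and $\Theta(k^{23/11})$ items. As the constant $r$ grows, the exponent is $1+(1+o(1))\sqrt{2/r}$. With shuffling, the exponent $1+1/r$ suffices [6].

The algorithm is not new: it is BicriteriaGreedy of [6] with different budgets and no repartitioning. Our contributions are its analysis across rounds and the proof that no protocol with short messages does substantially better.

### 1.1 Related Work

Constant-round algorithms that output $k$ items and achieve a constant factor use random partitions [3, 4, 10, 11], or messages whose length grows polynomially with $n$ [2, 9]. On arbitrary partitions, one round of distributed greedy is the GreeDi protocol. Its guarantee in [13] for $\kappa\ge k$ output items is $(1-e^{-\kappa/k})/\min\{m,k\}$, which does not approach 1. Indyk et al. [8] showed that composable core-sets lose a factor $\tilde\Omega(\sqrt k)$ with $k$ output items. GreeDi was iterated for submodular cover in [12], with a number of rounds that grows with the instance. For bicriteria guarantees in other models, see [7] for centralized algorithms and [5] for multi-pass streaming set cover.

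The closest techniques are those of Assadi and Khanna [2], who study maximum coverage on arbitrary partitions with exactly $k$ output sets. For $r$ rounds and short messages, they prove that the approximation factor lies between $k^{\Omega(1/r)}$ and $O(rk^{1/(r+1)})$. We use two of their ideas. The first is that a round which adds little value still improves the machines' later summaries. They realize this with sketches specific to coverage, whereas we use a potential defined for every submodular function. The second is to hide a real sub-instance among locally identical decoys and to apply the round elimination method of Alon et al. [1]. Our hard instance superimposes $r+1$ such hierarchies, of different depths and shapes, on one nested sequence of regions. This is what produces (1).

## 2 ALGORITHM INPLACEGREEDY

The subroutine $\mathit{Greedy}(k',S,T)$ makes $k'$ steps and returns the items picked. Each step picks an item of $T$ with the largest marginal value with respect to $S$ and the earlier picks. A step may repeat an item when all marginal values are zero. If $T$ is empty, nothing is picked.

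> **Algorithm 1: InPlaceGreedy**
>
> **Input:** a partition $T_1,\dots,T_m$, and $k$, $r$, $\epsilon$.
>
> 1. Set $\beta\leftarrow\beta_r(\mu,\epsilon)$, $t\leftarrow\lceil4rk\beta\rceil$ and $S\leftarrow\emptyset$.
> 2. For $j=1,\dots,r$:
>    - Each machine $i$ sends $S_i\leftarrow\mathit{Greedy}(2t,S,T_i)$.
>    - The central machine adds $\mathit{Greedy}(2t,S,\bigcup_iS_i)$ to $S$ and announces $S$.
> 3. Return $S$.

### 2.1 Analysis

We first record the properties of (1) that both of our theorems use.

**Lemma 2.1.** *The following hold.*

*(a) $G_0\ge G_1\ge G_2\ge\cdots>0$.*

*(b) $\prod_{\ell<j}\max\{1,\beta G_j/G_\ell\}\le\mu$ for every $j$.*

*(c) If $G_j<1$, then for some $1\le d\le j$ we have $\prod_{\ell=j-d}^{j-1}(\beta G_j/G_\ell)=\mu$, and every factor of this product is at least 1.*

*(d) $\beta_r(\mu,\epsilon)$ exists and is unique for $0<\epsilon<1$. For $\epsilon<1/2$, we have $\beta_r(\mu,\epsilon)\le2\beta_r(\mu,2\epsilon)$.*

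*Proof.* If $G_0\ge\dots\ge G_j$, then for each $d\le j$ the $d$-th term in the definition of $G_{j+1}$ is at most the $d$-th term in that of $G_j$. This gives (a) by induction.

By (1), $\prod_{\ell=j-d}^{j-1}(\beta G_j/G_\ell)\le\mu$ for every $0\le d\le j$. By (a), the factors are non-decreasing in $\ell$. Those exceeding 1 therefore form a final segment, which proves (b). If $G_j<1$, equality holds for some $d\ge1$. Removing the smallest factor leaves a product of at most $\mu$, so that factor is at least 1. This proves (c).

By induction, every $G_j$ is continuous and non-increasing in $\beta$, and equals 1 at $\beta=1$. Also $G_r\le G_1\le\mu/\beta$. Finally, (1) gives $G_r(c\beta)\le G_r(\beta)/c$ whenever $c\ge1$ and $G_r(\beta)<1$. These facts imply (d). □

We may assume $f(\mathrm{OPT})>0$. For the analysis, replace $f$ by $\min\{1,f/f(\mathrm{OPT})\}$. This function is monotone and submodular, and every greedy choice for the original function is a greedy choice for it. Let $g(S)=1-f(S)\in[0,1]$ be the *gap* of $S$. Let $A_j$ be the solution after round $j$, with $A_0=\emptyset$.

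**Lemma 2.2.** *For every $1\le j\le r$, we have $g(A_j)\le G_j$. Moreover, every item $x$ sent in round $j$ satisfies $\Delta(x,A_j)\le G_j/t$.*

The guarantee of the algorithm follows directly from this lemma.

**Theorem 2.3.** *For every partition, every $r\ge1$ and every $0<\epsilon<1$, InPlaceGreedy returns at most $10r^2k\beta_r(\mu,\epsilon)$ items of value at least $(1-\epsilon)f(\mathrm{OPT})$.*

*Proof.* The output has at most $2rt\le10r^2k\beta$ items, and $g(A_r)\le G_r=\epsilon$. □

To prove Lemma 2.2, we need a measure of progress other than the gap. For a price $\tau\ge0$, define the *surplus* of machine $i$ as

$$E_i(\tau,S)=\max_{X\subseteq T_i}\big(\Delta(X,S)-\tau|X|\big).$$

Clearly $0\le E_i(\tau,S)\le g(S)$. Since OPT meets at most $\mu$ machines, submodularity gives

$$g(S)\le\sum_i\Delta(\mathrm{OPT}\cap T_i,S)\le k\tau+\mu\max_iE_i(\tau,S).\tag{2}$$

A machine with small surplus can summarize its data with a short greedy prefix, at a slightly higher price. Once the central machine has made each item of that prefix unattractive, the surplus is smaller still. The next lemma makes this precise.

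**Lemma 2.4.** *Let $S$ be the solution at the start of a round. Let $S'\supseteq S$ and $\lambda\ge0$ satisfy $\Delta(x,S')\le\lambda$ for every item $x$ that machine $i$ sends in this round. If $\delta>0$ and $E_i(\tau,S)\le2t\delta$, then*

$$E_i(\tau+\delta,S')\le\frac\lambda\delta\,E_i(\tau,S).$$

*Proof.* Run the greedy procedure of machine $i$ for as long as the best marginal value exceeds $\tau+\delta$, and let $P$ be the set picked. Then

$$\delta|P|\le\Delta(P,S)-\tau|P|\le E_i(\tau,S).$$

Thus $|P|\le2t$, and all of $P$ is sent. Every $x\in T_i$ has $\Delta(x,S\cup P)\le\tau+\delta$. Hence, for every $X\subseteq T_i$,

$$\Delta(X,S')\le\Delta(P,S')+\Delta(X,S'\cup P)\le\lambda|P|+(\tau+\delta)|X|.$$

The claim follows from $|P|\le E_i(\tau,S)/\delta$. □

**Proof of Lemma 2.2.** We use induction on $j$, noting that $g(A_0)\le G_0$. It suffices to show that the gap is at most $G_j$ after the first $t$ central steps of round $j$. Indeed, the last $t$ steps then gain at most $G_j$ in total, and each of them gains at least $\Delta(x,A_j)$ for every item $x$ sent in this round.

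There is nothing to show if $G_j=1$. Otherwise, take $d$ from Lemma 2.1(c). Consider a moment in round $j$ when the central solution $S$ has gap $g\ge G_j$. Let $\lambda$ be the gain of the next central step, and put $\delta=g/(2kd)$. Then $\delta t\ge2\beta g$, so for $j-d\le\ell\le j-1$,

$$\frac{G_\ell}{\delta t}\le\frac{G_\ell}{2\beta g}\le\frac12.\tag{3}$$

Fix a machine $i$, and start from $E_i(0,A_{j-d})\le G_{j-d}\le\delta t/2$. Apply Lemma 2.4 to rounds $j-d+1,\dots,j$ in turn, raising the price by $\delta$ each time. In a round $\ell<j$ we take $S'=A_\ell$. By the induction hypothesis, this multiplies the bound on the surplus by $G_\ell/(\delta t)\le1/2$, so the assumption of Lemma 2.4 continues to hold. In round $j$ we take $S'=S$, which multiplies the bound by $\lambda/\delta$. Using (3) and Lemma 2.1(c), we obtain

$$E_i(d\delta,S)\le\lambda t\prod_{\ell=j-d}^{j-1}\frac{G_\ell}{\delta t}\le\frac{\lambda t}{\mu}\Big(\frac{G_j}{2g}\Big)^d\le\frac{\lambda tG_j}{2\mu g}.$$

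Now (2) with $\tau=d\delta$ gives $g\le g/2+\lambda tG_j/(2g)$, that is, $\lambda\ge g^2/(tG_j)$.

Suppose the gap still exceeds $G_j$ after $t$ steps. Then each of these steps increased its reciprocal by

$$\frac1{g-\lambda}-\frac1g\ge\frac{\lambda}{g^2}\ge\frac1{tG_j}.$$

After $t$ steps the reciprocal is therefore at least $1/G_j$, a contradiction. □

## 3 HARDNESS RESULTS

We prove the lower bound in a model more permissive than the one Algorithm 1 uses. The items are explicit subsets of a universe of $U$ elements, and $f$ is the size of their union. In each round, all machines simultaneously write arbitrary $L$-bit messages on a blackboard that everyone can read. Computation is unrestricted, and public and private randomness are allowed. After $r$ rounds, the central machine outputs a list of item names. It may name items that were never sent.

**Theorem 3.1.** *Let $r\ge1$, $\mu=\min\{k,m\}\ge r+1$, $0<\epsilon<1/2$ and $L\ge1$. There is a distribution over partitioned coverage instances in which $k$ items always cover the universe, but every $r$-round protocol with $L$-bit messages that outputs at most*

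$$\frac{k\,\beta_r(\mu,\epsilon)}{2560\,r^3}$$

*items covers less than $(1-\epsilon)U$ elements in expectation. The instances have $n\le kN^r$ items, where $N=O(r^2\mu^2L+k\beta_r)$, and $U=O(k\beta_r\epsilon^{-1}\log n)$.*

An item is described by $U+\lceil\log_2n\rceil$ bits, which grows only logarithmically with $L$. By taking $L$ large, we therefore cover algorithms that send any number of items independent of $n$. With the other parameters fixed, beating the bound requires messages of $\Omega(n^{1/r})$ bits.

The universe will contain nested regions $R_0\supseteq R_1\supseteq\dots\supseteq R_r$, with relative sizes about $G_0,\dots,G_r$. Machines of class $j$ hold the optimal items for $R_j\setminus R_{j+1}$, where $R_{r+1}=\emptyset$. Each such machine has its optimal items at one leaf of a tree of depth $j$, and each round reveals only one more edge of the path to that leaf. Thus class $r$ finds its optimal items too late to send them. Splitting the regions among many machines makes all other items inefficient, and Lemma 2.1(b) says that there are enough machines to do so.

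### 3.1 The Hard Instance

**Parameters.** In this section, let $\beta=\beta_r(\mu,2\epsilon)$, so that $G_r=2\epsilon$. For $1\le\ell\le j\le r$, put

$$\rho_\ell=\Big(1-\frac1{4r}\Big)\frac{G_\ell}{G_{\ell-1}},\qquad a_{j,\ell}=\max\Big\{1,\Big\lfloor\frac{\beta G_j}{(r+1)G_{\ell-1}}\Big\rfloor\Big\}.$$

Put $\rho_{r+1}=0$ and $\rho=\rho_1\cdots\rho_r\ge3\epsilon/2$. For $0\le j\le r$, let $m_j=\prod_{\ell=1}^ja_{j,\ell}$ and $q_j=\lfloor k/((r+1)m_j)\rfloor$.

We have $m_j\le\mu/(r+1)$. This follows from Lemma 2.1(b) if some $a_{j,\ell}>1$, and from $\mu\ge r+1$ otherwise. Hence $q_j\ge1$, and

$$\frac{k}{2(r+1)}\le m_jq_j\le\frac{k}{r+1},\qquad a_{j,\ell}\ge\frac{\beta G_j}{2(r+1)G_{\ell-1}}.\tag{4}$$

Class $j$ has one machine $i=(j,h)$ for each $h\in[a_{j,1}]\times\dots\times[a_{j,j}]$. In particular, class 0 has one machine. This uses at most $\mu$ machines, and the others receive nothing. The loads can be equalized by adding empty sets.

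**Items.** A machine of class $j$ has a complete $N$-ary tree of depth $j$. For each element of the universe, the edges of the tree get labels in $\{0,1\}$ and the leaves get labels in $\{0,1,\dots,q_j\}$. There is one item $(w,z)$ for each leaf $w$ and each $z\in[q_j]$. It contains an element if, in that element's labeling, all edges from the root to $w$ have label 1 and $w$ has label $z$. By (4), $n\le kN^r$. We give each machine all labels of its tree, which can only help the protocol.

**Ordinary labelings.** Put

$$\pi_{j,\ell}=1-\rho_\ell+\frac{\rho_\ell}{a_{j,\ell}},\qquad p_{j,\ell}=\frac{\rho_\ell}{a_{j,\ell}\,\pi_{j,\ell}}.$$

In an *ordinary* labeling, each internal node $v$ at depth $\ell-1$ draws a *gate* $Y_v\sim\mathrm{Bernoulli}(\pi_{j,\ell})$. The edge to its $c$-th child gets label $Y_v\xi_{v,c}$, where $\xi_{v,c}\sim\mathrm{Bernoulli}(p_{j,\ell})$. Each leaf gets label 0 with probability $\rho_{j+1}$, and a uniform label in $[q_j]$ otherwise. All draws are independent.

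**Planting.** Each machine $i=(j,h)$ has an independent uniform *hidden path* $\sigma^i\in[N]^j$, which is the same for all elements. Given these paths, the elements are labeled independently, as follows. Draw independent variables $B_\ell\sim\mathrm{Bernoulli}(\rho_\ell)$ for $1\le\ell\le r+1$, and uniform $H_{j,\ell}\in[a_{j,\ell}]$ for $1\le\ell\le j\le r$. These variables are common to all trees. Label each tree in the ordinary way with fresh randomness, apart from three changes on its hidden path:

- The gate at depth $\ell-1$ is $\mathbf 1[B_\ell=0\text{ or }H_{j,\ell}=h_\ell]$. The edges that leave the path at this node use this gate.
- The $\ell$-th edge of the path has label $\mathbf 1[B_\ell=1\text{ and }H_{j,\ell}=h_\ell]$.
- The leaf has label 0 if $B_{j+1}=1$, and a fresh uniform label in $[q_j]$ otherwise.

The planted gate equals 1 with probability $\pi_{j,\ell}$. The planted edge is 0 when the gate is 0, and is 1 with conditional probability $p_{j,\ell}$ when the gate is 1. Different depths use independent variables. Therefore:

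> $(\ast)$ For every value of $\sigma^i$, the gates and labels of machine $i$ have the ordinary distribution. In particular, they are independent of $\sigma^i$.

Call the items at the ends of hidden paths *special*, and all other items *decoys*. Let $R_j$ be the set of elements with $B_1=\dots=B_j=1$. An element of $R_j\setminus R_{j+1}$ belongs to a special item of the machine $(j,(H_{j,1},\dots,H_{j,j}))$. So the special items cover the universe, and by (4) there are at most $k$ of them.

**Lemma 3.2.** *Special items of classes below $r$ are disjoint from $R_r$. Given the hidden paths, each decoy contains a given element with probability at most $\eta=64r^3/(k\beta)$, conditional on that element lying in $R_r$.*

*Proof.* Condition on $B_1=\dots=B_r=1$. The hidden leaves of classes below $r$ then have label 0, which proves the first claim.

Consider a decoy of class $j$ whose path first leaves the hidden path at its $\ell$-th edge. An edge $\ell'<\ell$ has label 1 with probability $1/a_{j,\ell'}$. For edge $\ell$ the probability is $p_{j,\ell}/a_{j,\ell}$, and for an edge $\ell'>\ell$ it is $\rho_{\ell'}/a_{j,\ell'}$. The leaf has the required label with probability at most $1/q_j$. These events are independent. Since $\pi_{j,\ell}\ge1/(4r)$, the bounds in (4) show that their joint probability is at most

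$$\frac{p_{j,\ell}\,\rho_{\ell+1}\cdots\rho_j}{m_jq_j}\le\frac{4r}{m_jq_j}\cdot\frac{G_j}{a_{j,\ell}G_{\ell-1}}\le\frac{16r(r+1)^2}{k\beta}\le\eta.\qquad\square$$

**Lemma 3.3.** *An $r$-round protocol that outputs at most $s$ items outputs a special item of class $r$ with probability at most $s/N+r\mu\sqrt{L/N}$.*

We first deduce the theorem, and prove Lemma 3.3 in Section 3.2.

**Proof of Theorem 3.1.** By Lemma 2.1(d), the protocol outputs at most $s=\lfloor1/(20\eta)\rfloor$ items. Choose

$$N=\max\{100s,\ 625r^2\mu^2L\},\qquad U=\Big\lceil\frac{200\ln(2n)}{\eta\rho}\Big\rceil.$$

If $s=0$, nothing is covered. Otherwise $\eta\le1/20$, and we consider three bad events.

- A special item of class $r$ is output. By Lemma 3.3, this has probability at most $0.05$.
- $|R_r|<0.95\rho U$. By a Chernoff bound, this has probability at most $e^{-\rho U/800}<0.04$.
- Some decoy contains more than $2\eta\rho U$ elements of $R_r$. Given the hidden paths, the elements are independent. By Lemma 3.2 and a Chernoff bound, the probability is at most $ne^{-\eta\rho U/3}<0.01$.

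If none of them occurs, at least $(0.95-2\eta s)\rho U\ge0.85\rho U$ elements are uncovered. The expected number of uncovered elements is thus at least $0.9\cdot0.85\cdot1.5\,\epsilon U>\epsilon U$. □

### 3.2 Eliminating the Rounds

The argument follows the method of [1, 2]. It uses the following standard consequence of Pinsker's inequality, where $I$ denotes mutual information in bits.

**Lemma 3.4.** *Let at most $\mu$ random variables $M_i$ be independent given $V$. Suppose each $\Gamma_i$ is a function of $V$ with $I(M_i;V\mid\Gamma_i)\le L/N$. Given $V$, draw each $M_i'$ independently from the law of $M_i$ given $\Gamma_i$. Then $(V,(M_i)_i)$ and $(V,(M_i')_i)$ are within total variation distance $\mu\sqrt{L/N}$.*

*Proof.* For fixed $V$ both laws are products, so their distance is at most the sum of the distances between their factors. The expected Kullback–Leibler divergence between the $i$-th factors is $I(M_i;V\mid\Gamma_i)$. Apply the inequalities of Pinsker and Jensen. □

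**Proof of Lemma 3.3.** For $0\le\ell\le r-1$, define *Game $\ell$* as follows. The players are the machines of classes $j\ge\ell$. Each receives the labels, for all elements, of the subtree rooted at depth $\ell$ of its hidden path. After $r-\ell$ rounds of $L$-bit messages, the central machine lists at most $s$ pairs $(i,c)$ with $i$ of class $r$. It wins if $c=\sigma^i_r$ for some listed pair.

Let $w_\ell$ be the best winning probability. The input distribution is fixed, so some deterministic protocol attains $w_\ell$. The probability in the lemma is at most $w_0$. It therefore suffices to prove

$$w_{\ell-1}\le w_\ell+\mu\sqrt{L/N}\quad(1\le\ell\le r-1),\qquad w_{r-1}\le s/N+\mu\sqrt{L/N}.$$

*Removing a first round.* Fix a deterministic protocol for Game $\ell-1$. The input of a player $i$ of class at least $\ell$ consists of the labels $C_i$ on the $N$ edges at its root, and the labeled subtrees $Z_{i,1},\dots,Z_{i,N}$. Let $M_i$ be its first message. Write $c_i=\sigma^i_\ell$, and put

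$$\Gamma_i=(c_i,\ C_i,\ Z_{i,1},\dots,Z_{i,c_i-1}).$$

Let $\Gamma$ consist of all the $\Gamma_i$ and the inputs of the players of class $\ell-1$. Let $J$ consist of all the subtrees $Z_{i,c_i}$ and the hidden paths inside them. Then $J$ is an instance of Game $\ell$. Among the common variables, $\Gamma$ depends only on $B_\ell$ and the $H_{j,\ell}$, while $J$ depends only on those with depth index above $\ell$. Hence $\Gamma$ and $J$ are independent.

Given $V=(\Gamma,J)$, only the subtrees $Z_{i,c}$ with $c>c_i$ remain random, and they are independent and ordinary. So the $M_i$ are independent given $V$, and the conditional law of $M_i$ depends only on $(\Gamma_i,Z_{i,c_i})$. By $(\ast)$, the input of player $i$ is independent of $c_i$. The chain rule now gives

$$I(M_i;V\mid\Gamma_i)=I(M_i;Z_{i,c_i}\mid\Gamma_i)=\frac1N\sum_{c=1}^NI(M_i;Z_{i,c}\mid C_i,Z_{i,1},\dots,Z_{i,c-1})\le\frac LN.$$

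We obtain a protocol for Game $\ell$ as follows.

1. The players use public randomness to sample $\Gamma$, and then each $M_i'$ from the law of $M_i$ given $\Gamma_i$.
2. Player $i$ uses its input as $Z_{i,c_i}$. It privately samples its remaining subtrees conditional on $\Gamma_i$, $Z_{i,c_i}$ and $M_i=M_i'$. If this event has probability zero, it chooses them arbitrarily.
3. The players continue the given protocol from its second round. Everyone can simulate the players of class $\ell-1$, whose inputs are public.

In Game $\ell-1$, conditional on $V$ and the first messages, the remaining subtrees of different players are independent and have exactly the laws used in step 2. By Lemma 3.4, the simulation changes the winning probability by at most $\mu\sqrt{L/N}$. This proves the first inequality.

*The last round.* Fix a deterministic protocol for Game $r-1$. For a player $i$ of class $r$, let $M_i$ be its message, and let $c_i=\sigma^i_r$. Let $Y_i\in\{0,1\}^U$ be the vector of gates at its root, and let $C_{i,c}\in\{0,1\}^U$ be the vector of labels on its $c$-th edge. Its leaf labels are uniform and independent of everything else, because $\rho_{r+1}=0$.

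Let $W$ consist of the values of $B_r$ and $H_{r,r}$ for all elements, together with the inputs of the players of class $r-1$. Put $V=(W,(c_i)_i)$. Then $W$ is independent of $(c_i)_i$, and it determines $Y_i$ and $C_{i,c_i}$. Given $V$, the $M_i$ are independent, and the law of $M_i$ depends only on $(Y_i,c_i,C_{i,c_i})$. By $(\ast)$, the gates and input of player $i$ are independent of $c_i$, and $C_{i,1},\dots,C_{i,N}$ are independent given $Y_i$. Therefore

$$I(M_i;V\mid Y_i)=\frac1N\sum_{c=1}^NI(M_i;C_{i,c}\mid Y_i)\le\frac1N\,I(M_i;C_{i,1},\dots,C_{i,N}\mid Y_i)\le\frac LN.$$

Apply Lemma 3.4 with $\Gamma_i=Y_i$. After the replacement, all messages are generated from $W$ and fresh randomness, so they are independent of $(c_i)_i$. The list then wins with probability at most $s/N$. This proves the second inequality. □

## 4 EVALUATION OF THE TRADE-OFF

We now derive the explicit bounds stated in Section 1. Put $K=\ln\mu$, $X=\ln(1/\epsilon)$, $b=\ln\beta$ and $y_j=\ln(1/G_j)$. Then $y_0=0$, and (1) becomes

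$$y_j=\max\Big\{0,\ \max_{1\le d\le j}\Big(b-\frac Kd+\frac{y_{j-1}+\dots+y_{j-d}}d\Big)\Big\}.\tag{5}$$

**Up to three rounds.** Substituting into (5) gives the following values. The last three columns are the candidates for $y_3$.

| Range of $b$ | $y_1$ | $y_2$ | $d=1$ | $d=2$ | $d=3$ |
|---|---|---|---|---|---|
| $[0,K/2]$ | $0$ | $0$ | $b-K$ | $b-\frac K2$ | $b-\frac K3$ |
| $[K/2,K]$ | $0$ | $b-\frac K2$ | $2b-\frac{3K}2$ | $\frac{3b}2-\frac{3K}4$ | $\frac{4b}3-\frac K2$ |
| $[K,2K]$ | $b-K$ | $\frac{3b}2-K$ | $\frac{5b}2-2K$ | $\frac{9b}4-\frac{3K}2$ | $\frac{11b}6-K$ |
| $[2K,\infty)$ | $b-K$ | $2b-2K$ | $3b-3K$ | $\frac{5b}2-2K$ | $2b-\frac{4K}3$ |

The best choice is $d=3$ for $b\le6K/5$, then $d=2$ up to $b=2K$, and $d=1$ afterwards. Each $y_j$ is convex in $b$, so it is the maximum of its linear pieces. In particular,

$$y_3=\max\Big\{0,\ b-\tfrac K3,\ \tfrac{4b}3-\tfrac K2,\ \tfrac{11b}6-K,\ \tfrac{9b}4-\tfrac{3K}2,\ 3b-3K\Big\}.$$

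Solving $y_r=X$ for $b$, with $r=1,2,3$, gives the entries of Table 1.

**Any number of rounds.** The two extreme ranges have closed forms, and a two-sided estimate covers the range between them.

**Theorem 4.1.** *Let $0<\epsilon<1$.*

*(a) If $r\ge2$ and $\epsilon\ge\mu^{-1/(r(r-1))}$, then $\beta_r=\mu^{1/r}/\epsilon$.*

*(b) If $\epsilon\le\mu^{-r}$, then $\beta_r=\mu/\epsilon^{1/r}$.*

*(c) In all cases,*

$$\sqrt{\frac{2KX}r}+\frac X{2r}\ \le\ \ln\beta_r\ \le\ \min_{1\le d\le r}\Big(\frac Kd+\frac{(d+1)X}{2(r-d+1)}\Big).$$

*Proof.* For (a), take $b=K/r+X$. By assumption $b\le K/(r-1)$, so $y_1=\dots=y_{r-1}=0$ and $y_r=b-K/r=X$.

For (b), take $b=K+X/r\ge2K$. Suppose $y_\ell=\ell(b-K)$ for all $\ell<j$. The $d$-th term of (5) then equals

$$j(b-K)-(d-1)\Big(\frac{b-K}2-\frac Kd\Big),$$

which is largest at $d=1$. By induction, $y_r=r(b-K)=X$.

For (c), let $b=\ln\beta_r$, so that $y_r=X$. If the lower bound fails, there is $0\le v<X/r$ with $b\le\sqrt{2Kv}+v/2$. By the AM–GM inequality, $b\le K/d+(d+1)v/2$ for every $d$. Induction in (5) then gives $y_j\le jv$, contradicting $y_r=X$.

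For the upper bound, fix $d$ and put $v=2(b-K/d)/(d+1)$. The bound is immediate if $v\le0$. Otherwise, we claim that $y_j\ge(j-d+1)v$ for all $j$. This is trivial for $j<d$, and follows by induction from the $d$-th term of (5) for $j\ge d$. Thus $X\ge(r-d+1)v$, which rearranges to the stated bound. □

When $\epsilon=1/\mu$ we have $X=K$. Part (c) with $d=\lceil\sqrt{2r}\,\rceil$ then gives $\beta_r=\mu^{(1+o(1))\sqrt{2/r}}$ as $r\to\infty$.

## 5 CONCLUSIONS

For every constant number of rounds, we determined up to a constant factor the output size needed for a $(1-\epsilon)$-approximation on a fixed worst-case partition. Repeated distributed greedy attains it, and neither randomization nor sketching improves on it while messages remain short. For growing $r$, our two bounds differ by a factor $O(r^5)$. We leave open this factor, the case $\min\{k,m\}\le r$, and the trade-off for messages longer than $n^{1/r}$ bits.
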